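\documentclass[twocolumn,amsthm]{autart}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\cl}{cl}
\newtheorem{construction}[thm]{Construction}

\begin{document}
\begin{frontmatter}

\title{The Memory Needed to Monitor Weak k-Step Opacity\\ in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak $k$-step opacity hides when a system was in a secret state during the last $k$ observable steps, and strong $k$-step opacity hides whether it was. Both can be verified offline within the same bound, which is independent of $k$. We ask how much memory is needed to detect a violation online. For systems without neutral states, we show that the answer for the weak notion is governed by the number of secret states.
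If every state estimate has at most $m$ states, of which at most $\sigma$ are secret, then the smallest monitor of a fixed system has $O(k^D)$ states, where $D=\sum_{i=1}^{\sigma}\binom{m}{i}+\binom{m-1}{\sigma}$. This exponent is attained for all $m\ge2$ and $1\le\sigma\le m$, whereas the exponent for the strong notion is $m$.
For $n$-state systems with a fixed number $\sigma$ of secret states and an unrestricted alphabet, the worst-case memory is $\Theta(\min\{n+k,n^\sigma\}\log k)$ bits for finite $k\ge2$. For $k=\infty$, it is $(1+o(1))n\log_2 n$ bits if $\sigma=1$, and $(\lambda+o(1))\binom{n}{\sigma}$ bits if $\sigma\ge2$, where $\lambda=1.1753\ldots$ is an explicit constant.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Opacity formalizes the requirement that an intruder who knows the model of a system and sees some of its events can never be sure of a secret. In its state-based variants, the secret is a visit to a designated set of states; see the survey of \cite{JacobLF16}.

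Later observations may disclose an earlier visit. \cite{Saboori2007,Saboori2011,Saboori2012} therefore studied weak $k$-step and infinite-step opacity, which fail if the intruder can name an instant, at most $k$ observable steps in the past, at which the state was secret. \cite{Falcone2015} studied strong $k$-step opacity, which fails as soon as the intruder knows that there was such an instant.

Improving on the two-way observer of \cite{Yin2017}, \cite{Balun2022} verified weak $k$-step opacity of an $n$-state system by searching an automaton with $O(n2^n)$ states, whatever the value of $k$. They obtained the same bound for the strong notion by transforming it to the weak one. Thus, their bounds distinguish neither the values of $k$ nor the questions ``when'' and ``whether''.

Their search selects one past instant and follows it. An intruder who watches a running system cannot do so, because it does not know which instant will later be disclosed. The same holds for a monitor that should raise an alarm when the secret leaks. This leads to our question: {\em how much of the past must be remembered to answer ``when'' online, and how does it depend on $k$?}

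Several upper bounds are known. The $k$-delay state estimator of \cite{Saboori2011} has $O((\ell+1)^k2^n)$ states for $\ell$ observable events, and \cite{Falcone2015} built runtime verifiers from estimators of this kind. The secret observers of \cite{Wintenberg2022} have $O(2^{n(k+3)})$ states for the weak notion and $O((k+3)^n)$ states for the strong one. For the weak notion, these bounds give a number of bits that is linear in $k$. For $k=\infty$, the information state of \cite{Xie2021} contains a set of binary relations on states, for which the immediate bound is $2^{n^2}$ bits. We are not aware of matching lower bounds, or of bounds for the weak notion that use the number of secret states.

In this paper, we determine the worst-case memory for systems in which every state is either secret or nonsecret. The central object is the {\em shadow\/} of a past instant, which is the set of current states that can be reached only through a secret state at that instant. Our results are as follows.
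\begin{enumerate}
\item If every state estimate has at most $m$ states, of which at most $\sigma\ge1$ are secret, then an observation of any length has at most
\begin{equation}\label{eq:D}
  D(m,\sigma)=\sum_{i=1}^{\sigma}\binom{m}{i}+\binom{m-1}{\sigma}
\end{equation}
different nonempty shadows (Theorem~\ref{thm:count}). One counter per shadow gives a monitor with $O(k^{D(m,\sigma)})$ states. This exponent is optimal for all $m\ge2$ and $1\le\sigma\le m$ (Theorem~\ref{thm:exponent}). For one secret state, it is $2m-1$, compared with $m$ for the strong notion.

\item For $n$ states, a fixed number $\sigma$ of secret states, an unrestricted alphabet, and finite $k\ge2$, the worst-case memory is $\Theta(\min\{n+k,n^\sigma\}\log k)$ bits. We also find the leading constant if $\sigma\ge2$ and $k/n\to\infty$ (Theorem~\ref{thm:finite}).

\item For $k=\infty$, the worst-case memory is $(1+o(1))n\log_2 n$ bits if $\sigma=1$, and $(\lambda+o(1))\binom n\sigma$ bits for every fixed $\sigma\ge2$, where $\lambda=1.1753\ldots$ (Theorem~\ref{thm:infinite}).
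\end{enumerate}
The lower bounds in (1) and (3) hold for deterministic systems with one unobservable transition and $\sigma+4$ observable events.

The closest combinatorial result that we know is due to \cite{Anand2025}. They bound the number of subsets of $m$ terminals that can be cut off from a source of a directed graph by deleting at most $\sigma$ vertices. Applied to the unrolled system, their bound gives $O(m^{2\sigma})$ shadows for fixed $\sigma$. Our cuts lie in single layers, and we show that their shadows are flats of successive projections of one point configuration. This yields the exact value~\eqref{eq:D}. Studying cuts through linear matroids and exterior products is an established method, see \cite{Lovasz1977} and \cite{Kratsch2020}. So is counting linear matroids by zero patterns of polynomials, see \cite{Nelson2018}. The constant $\lambda$ comes from a recurrence of \cite{Aho1973}.

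\section{Preliminaries}
We follow the notation of \cite{Balun2022}. We write $[m]=\{1,\ldots,m\}$, and logarithms are binary. An {\em antichain\/} is a possibly empty family of sets none of which contains another.

A {\em discrete-event system\/} (DES) is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with a set $\Sigma_o\subseteq\Sigma$ of observable events. It is {\em deterministic\/} if $|I|=1$ and $|\delta(q,a)|\le1$ for all $q$ and $a$. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the unobservable events. The states of $Q_S\subseteq Q$ are secret. Throughout the paper, the nonsecret states are $Q_{NS}=Q-Q_S$, that is, there are no neutral states.

An {\em observation\/} is a string $w\in P(L(G))$, and its {\em estimate\/} is the nonempty set $X_w=\delta(I,P^{-1}(w))$. The projected automaton has the transition function $\gamma(q,a)=\delta(q,P^{-1}(a))$, extended to sets and strings with $\gamma(Y,\eps)=Y$. Thus, $X_{uv}=\gamma(X_u,v)$.

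\begin{defn}
Let $k\in\mathbb{N}\cup\{\infty\}$. An observation $w$ is {\em weakly $k$-revealing\/} if $w=uv$ with $|v|\le k$ and $\gamma(X_u\cap Q_{NS},v)=\emptyset$. If $G$ is deterministic, then $w$ is {\em strongly $k$-revealing\/} if every $s\in L(G)$ with $P(s)=w$ has a prefix $s'$ that leads to a secret state and satisfies $|P(s)|-|P(s')|\le k$.
\end{defn}

A DES is weakly (strongly) $k$-step opaque in the sense of \cite{Balun2022} exactly if it has no weakly (strongly) $k$-revealing observation.

\begin{defn}
A {\em monitor\/} of $G$ for $k$ is a deterministic automaton over $\Sigma_o$ that can read every observation, and marks an observation if and only if it is weakly $k$-revealing. The least number of states of a monitor is denoted by $\mu_k(G)$. The corresponding number for strongly $k$-revealing observations is $\mu^s_k(G)$. Finally, $M(n,\sigma,k)$ is the maximum of $\log\mu_k(G)$ over all DESs $G$, over any alphabet, with at most $n$ states and at most $\sigma$ secret states.
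\end{defn}

We always assume that $\sigma\ge1$. Let $\alpha_0=2$ and $\alpha_{i+1}=\alpha_i^2+1$, which gives the sequence $2,5,26,677,\ldots$, and put
\[
  \lambda=\lim_{i\to\infty}2^{-i}\log\alpha_i=1.1753\ldots
\]

We use the following theorem of \cite{Ronyai2001}. The {\em zero pattern\/} of polynomials $f_1,\ldots,f_t$ at a point $y$ is the set $\{i\mid f_i(y)=0\}$.

\begin{thm}\label{thm:rbg}
Over any field, $t$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{td+v}{v}\le(td+1)^v$ zero patterns.
\end{thm}

\section{Monitoring of Weak {\it k}-Step Opacity}
In this section, we describe a monitor and bound the number of counters it uses.

\begin{defn}
Let $w=uv$ be an observation with $|v|=j$. The {\em shadow of age $j$} of $w$ is
\[
  F_j(w)=X_w-\gamma(X_u\cap Q_{NS},v)\,.
\]
For $j>|w|$, we put $F_j(w)=\emptyset$.

If $k$ is finite, the {\em record\/} of $w$ consists of $X_w$ and of the different nonempty shadows of age at most $k$, each with its least age. If $k=\infty$, it consists of $X_w$ and of the inclusion-maximal nonempty shadows, without ages.
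\end{defn}

Algorithm~\ref{alg} maintains the record. It is a straightforward compression of the delayed state estimates used by \cite{Saboori2011} and \cite{Xie2021}. The main work is to bound the size and the number of records.

\begin{algorithm}\hrule height .08em\vspace{-5pt}
\caption{One step of the monitor}\label{alg}
\begin{algorithmic}[1]
\vspace{2pt}\hrule\vspace{3pt}
\Require The record $(X,\mathcal S)$ of $w$ and an event $a$ such that $wa$ is an observation (ages are omitted if $k=\infty$)
\Ensure The record $(X',\mathcal S')$ of $wa$, and an alarm if and only if $wa$ is weakly $k$-revealing
\State $X':=\gamma(X,a)$ and $\mathcal S':=\{(X'\cap Q_S,0)\}$
\For{every $(F,j)\in\mathcal S$ with $j<k$}
  \State add $(X'-\gamma(X-F,a),\,j+1)$ to $\mathcal S'$
\EndFor
\State Delete the entries of $\mathcal S'$ with the empty set
\If{$k<\infty$}
  \State keep only the least age of every set in $\mathcal S'$
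\Else
  \State keep only the inclusion-maximal sets in $\mathcal S'$
\EndIf
\State Raise an alarm if $X'$ occurs in $\mathcal S'$
\end{algorithmic}
\hrule height .08em
\end{algorithm}

As an example, take the states $1$, $2$, and $s$, where $1$ is initial and $s$ is secret. All events are observable. The transitions are $(1,d,s)$, $(2,d,2)$, $(1,b,2)$, $(2,b,1)$, $(1,c,1)$, and $(1,c,2)$, and $s$ has the same outgoing transitions as $1$. After $w=dcdbd$, the estimate is $\{s,2\}$. The nonempty shadows are $\{s\}$ of age $0$, $\{2\}$ of age $2$, and $\{s,2\}$ of age $4$. The intruder knows that the state was secret at most two steps ago, but the only instant it can name lies four steps back. If $c$ follows, the intruder can name the instant of the shadow $\{s\}$, and if $bc$ follows, that of the shadow $\{2\}$. Hence, three ages matter although the estimate has two states.

\begin{lem}\label{lem:monitor}
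Algorithm~\ref{alg} is correct. Consequently, $\mu_k(G)$ is at most the number of records of observations of $G$.
\end{lem}
\begin{proof}
An observation $w$ is weakly $k$-revealing if and only if $F_j(w)=X_w$ for some integer $j\le k$, that is, if and only if $X_w$ is among the shadows in its record. For $w=uv$ with $|v|=j$, we have $X_w-F_j(w)=\gamma(X_u\cap Q_{NS},v)$, and hence
\[
  F_{j+1}(wa)=X_{wa}-\gamma(X_w-F_j(w),a)\,.
\]
Moreover, $F_0(wa)=X_{wa}\cap Q_S$. The update does not depend on $j$, preserves inclusion, and maps the empty set to itself. Therefore, the discarded entries are not needed to compute the next record. The records are thus the states of a monitor.
\end{proof}

\subsection{Shadows and Flags}
Let $X$ be a set of $m$ elements, let $e_q$, for $q\in X$, be the unit vectors of $\R^X$, and let $Z\subseteq\R^X$ be the space of vectors with coordinate sum zero.

Consider a subspace $U\subseteq Z$. A set $B\subseteq X$ is {\em $U$-independent\/} if the vectors $e_q$, $q\in B$, are linearly independent modulo $U$. The {\em $U$-rank\/} of $B$ is the dimension of their span modulo $U$. The closure $\cl_U(B)$ consists of all $p\in X$ such that $e_p$ lies in this span, and $B$ is a {\em $U$-flat\/} if $\cl_U(B)=B$. A {\em $U$-basis\/} of $B$ is a maximal $U$-independent subset of $B$. Since $e_q\notin Z$, singletons are $U$-independent.

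We repeatedly use two elementary facts about subspaces $U\subseteq U'$. First, every $U'$-flat is a $U$-flat. Second, passing from $U$ to $U'$ does not increase the rank of a set, and decreases it by at most $\dim U'-\dim U$.

A {\em flag\/} on $X$ is a chain $\mathbf U=(U_0,\ldots,U_{m-1})$, where $U_i$ is spanned by $y_1,\ldots,y_i$ for some basis $y_1,\ldots,y_{m-1}$ of $Z$. A vector is {\em sparse\/} if it has at most $\sigma+1$ nonzero coordinates, and a flag is sparse if the $y_i$ can be chosen sparse. We denote by $\F(\mathbf U)$ the family of all nonempty sets that are, for some $i$, $U_i$-flats of $U_i$-rank at most $\sigma$.

\begin{lem}\label{lem:flag}
Assume that every estimate of $G$ contains at most $\sigma$ secret states. For every observation $w$, there is a sparse flag $\mathbf U$ on $X_w$ such that all nonempty shadows of $w$ belong to $\F(\mathbf U)$.
\end{lem}
\begin{proof}
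Write $w=a_t\cdots a_1$, and let $X^j$ be the estimate of $a_t\cdots a_{j+1}$, so that $X^0=X_w$ and $X^{j-1}=\gamma(X^j,a_j)$. Let $W_j\colon\R^{X^{j-1}}\to\R^{X^j}$ be the linear map that sends $e_q$ to the average of the vectors $e_p$ with $p\in X^j$ and $q\in\gamma(p,a_j)$. There is at least one such $p$. Put $A_j=W_j\cdots W_1$, where $A_0$ is the identity, and let $K_j$ be the kernel of $A_j$. These maps preserve the coordinate sum, and hence
\[
  K_0\subseteq K_1\subseteq\cdots\subseteq K_t\subseteq Z\,.
\]

All coefficients are nonnegative. Therefore, the support of $A_je_q$ is exactly the set of states $p\in X^j$ with $q\in\gamma(p,a_j\cdots a_1)$. It follows that $q\in F_j(w)$ if and only if $A_je_q$ lies in the span of the vectors $e_p$ with $p\in X^j\cap Q_S$. This span has dimension at most $\sigma$, and so $F_j(w)$ is a $K_j$-flat of rank at most $\sigma$.

Let $K_j'$ be the span of the sparse vectors of $K_j$. Since $K_j'\subseteq K_j$, the set $F_j(w)$ is a $K_j'$-flat. Any $\sigma+1$ of its elements are $K_j$-dependent, and the dependency is a sparse vector. Hence, the $K_j'$-rank of $F_j(w)$ is also at most $\sigma$.

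Every space of the chain $K_0'\subseteq\cdots\subseteq K_t'\subseteq Z$ is spanned by sparse vectors; for $Z$, take the vectors $e_p-e_q$. Extending a basis of sparse vectors along the chain gives a sparse flag that contains every $K_j'$.
\end{proof}

\subsection{The Number of Shadows}
Fix a flag $\mathbf U$, and write $\cl_i$ for $\cl_{U_i}$. Call $F\in\F(\mathbf U)$ {\em large\/} if $|F|>\sigma$. The {\em level\/} of a large set $F$ is the least $i$ such that the $U_i$-rank of $F$ is at most $\sigma$. Since $U_0=\{0\}$, the level is positive. By the definition of $\F(\mathbf U)$, the set $F$ is a $U_j$-flat for some $j\ge i$. Hence, a large set of level $i$ is both a $U_{i-1}$-flat of rank $\sigma+1$ and a $U_i$-flat of rank $\sigma$. We fix a $U_{i-1}$-basis $T_F$ of $F$; it has $\sigma+1$ elements.

\begin{lem}\label{lem:large}
For every flag on an $m$-element set, there are at most $\binom{m-1}{\sigma}$ large sets.
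\end{lem}
\begin{proof}
For a large set $F$ with $T_F=\{q_0,\ldots,q_\sigma\}$, put
\[
  z_F=(e_{q_1}-e_{q_0})\wedge\cdots\wedge(e_{q_\sigma}-e_{q_0})
     =\sum_{q\in T_F}\pm\, e_{T_F-\{q\}}\,,
\]
where $e_B$ denotes the exterior product of the vectors $e_q$, $q\in B$, in a fixed order. All $z_F$ lie in $\bigwedge^\sigma Z$, which has dimension $\binom{m-1}{\sigma}$. We show that they are linearly independent.

Suppose that a nontrivial linear combination of them vanishes. Among the sets with a nonzero coefficient, choose $F$ of the largest level $i$. Let $B\subset T_F$ be a $U_i$-basis of $F$, let $H=\cl_{i-1}(B)$, and let $V$ be the span of the vectors $e_q$, $q\in B$, in $\R^X/U_{i-1}$. Then $|B|=\dim V=\sigma$. Define a linear map $\pi\colon\R^X\to V$ by $\pi(e_q)=e_q+U_{i-1}$ for $q\in H$, and $\pi(e_q)=0$ otherwise. Fixing a basis of $V$, we obtain a linear functional
\[
  \phi(x_1\wedge\cdots\wedge x_\sigma)=\det(\pi(x_1),\ldots,\pi(x_\sigma))\,.
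\]
For a $\sigma$-element set $B'$, we have $\phi(e_{B'})\ne0$ if and only if $B'$ is a $U_{i-1}$-basis of $H$. Since $T_F$ is $U_{i-1}$-independent, $T_F\cap H=B$, and therefore $\phi(z_F)\ne0$.

It remains to show that $\phi(z_{F'})=0$ for every other large set $F'$ of level at most $i$. This is clear unless $T_{F'}$ contains a $U_{i-1}$-basis $B'$ of $H$. If it does, we distinguish two cases.

(i) The level of $F'$ is $i$. The sets $B$ and $B'$ have the same span modulo $U_{i-1}$, and hence modulo $U_i$. Thus, $F=\cl_i(B')\subseteq F'$. Both sets are $U_i$-flats of rank $\sigma$, and so $F=F'$, which is excluded.

(ii) The level of $F'$ is less than $i$. Then $T_{F'}$ has $U_{i-1}$-rank at most $\sigma$, and hence $T_{F'}\subseteq\cl_{i-1}(B')=H$. Therefore, $\pi$ maps all the $\sigma$ factors of $z_{F'}$ to $V\cap(Z/U_{i-1})$. This is a proper subspace of $V$, because no unit vector lies in $Z$. The determinant thus vanishes.

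Applying $\phi$ to the linear combination gives a contradiction.
\end{proof}

Adding the nonempty sets with at most $\sigma$ elements, we obtain the following from Lemmas~\ref{lem:flag} and~\ref{lem:large}.

\begin{thm}\label{thm:count}
If every estimate of $G$ has at most $m$ states, of which at most $\sigma$ are secret, then every observation has at most $D(m,\sigma)$ different nonempty shadows. \hfill$\qed$
\end{thm}

In particular, a record has at most $D(m,\sigma)$ counters. Given the projected automaton of an $n$-state DES, Algorithm~\ref{alg} needs $O(n^2D(m,\sigma))$ operations on bits and counters per event, for every $k$.

\section{Lower Bounds}
In this section, we construct the systems used for all our lower bounds, and show that no counter can be saved.

\begin{construction}\label{cons}
Let $m\ge2$ and $1\le\sigma\le m$. The deterministic DES $G_{m,\sigma}$ has the nonsecret states $1,\ldots,m,x$, the secret states $s_1,\ldots,s_\sigma$, and the initial state $1$. The states $i$ and $s_i$ have {\em position\/} $i$, and $x$ has position $1$. The only unobservable transition leads from $x$ to $2$. The observable events are $a,b,c,d_0,\ldots,d_\sigma$. From a state of position $i$,
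\begin{itemize}
\item $a$ leads to $i+1$ if $i<m$, and to $1$ if $i=m$;
\item $b$ leads to $3-i$ if $i\le2$, and to $i$ otherwise;
\item $c$ leads to $x$ if $i=1$, is undefined if $i=2$, and leads to $i$ otherwise;
\item $d_j$ leads to $s_i$ if $i\le j$, and to $i$ otherwise. \hfill$\diamond$
\end{itemize}
\end{construction}

Every estimate of $G_{m,\sigma}$ contains at most one state of each position, and hence at most $m$ states.

We regard the unobservable transition as a part of the preceding event $c$. Under each observable event, every position $i$ is then entered from exactly one position $\varphi(i)$. For $a$ and $b$, the maps $\varphi$ generate all permutations of $[m]$. For $c$, the map sends $2$ to $1$ and fixes the other positions. It is well known that these three maps generate all maps of $[m]$ to itself.

Consequently, for every $\varphi\colon[m]\to[m]$ and $0\le j\le\sigma$, there is a string $\langle\varphi,j\rangle\in\{a,b,c,d_0\}^*d_j$ that leads from a state other than $x$ of position $i'$ exactly to the positions $i$ with $\varphi(i)=i'$. The state reached at position $i$ is $s_i$ if $i\le j$, and $i$ otherwise. We call these strings {\em moves}. Only the last event of a move can enter a secret state. Padding with $d_0$, we give all moves the same length $C$, which depends only on $m$.

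We also use the nondeterministic DES $\hat G_{m,\sigma}$, which has the same states except for $x$, and in which every move is a single observable event. For this system, $C=1$.

\begin{defn}
A {\em schedule\/} is a sequence $(S_1,\ldots,S_r)$ of subsets of $[m]$ for which there are partitions $\Pi_1,\ldots,\Pi_r$ of $[m]$, each refining or equal to the next, such that $S_t$ is a union of at most $\sigma$ classes of $\Pi_t$. It is {\em reduced\/} if no nonempty $S_t$ is contained in an $S_{t'}$ with $t'<t$.
\end{defn}

Inserting empty sets into a reduced schedule gives a reduced schedule.

\begin{lem}\label{lem:lower}
Let $G$ be $G_{m,\sigma}$ or $\hat G_{m,\sigma}$.
\begin{enumerate}
\item For finite $k\ge2C$, the number $\mu_k(G)$ is at least the number of reduced schedules of length $\lfloor k/C\rfloor-1$.
\item The number $\mu_\infty(G)$ is at least the number of antichains of nonempty subsets of $[m]$ that can be ordered into a schedule.
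\end{enumerate}
\end{lem}
\begin{proof}
Consider a schedule in which $S_t$ is a union of $j_t\le\sigma$ classes of $\Pi_t$. Choose $\psi_t\colon[m]\to[m]$ whose nonempty fibers are the classes of $\Pi_t$ and such that $\psi_t(q)\le j_t$ if and only if $q\in S_t$. Let $\psi_0$ be the identity and $\psi_{r+1}$ the constant $1$. Since the partitions get coarser, there are maps $\varphi_t$ with $\psi_{t+1}=\varphi_t\circ\psi_t$ for $0\le t\le r$. Put
\[
  w=\langle\varphi_r,j_r\rangle\cdots\langle\varphi_1,j_1\rangle\langle\varphi_0,0\rangle\,.
\]
Tracing a state $q\in[m]$ back through the last $t$ moves leads to the unique position $\psi_t(q)$. Since $\psi_{r+1}(q)=1$, we have $X_w=[m]$. Moreover, $F_{tC}(w)=S_t$ for $1\le t\le r$. All the other shadows are empty, because the corresponding estimates contain no secret state.

For a nonempty set $B\subseteq[m]$, choose $\varphi$ with image $B$. A {\em test\/} for $B$ is the move $\langle\varphi,0\rangle$ followed by any number of idle events, that is, events $d_0$ in $G_{m,\sigma}$ and $\langle\mathrm{id},0\rangle$ in $\hat G_{m,\sigma}$. A test $z$ for $B$ enters no secret state, and it can be observed from $q\in[m]$ if and only if $q\in B$. Thus, $wz$ is an observation, and it is weakly $k$-revealing if and only if
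\begin{equation}\label{eq:test}
  B\subseteq S_t\ \text{ for some $t$ with }\ tC+|z|\le k\,.
\end{equation}

To prove (1), take two different reduced schedules $(S_t)$ and $(S_t')$ of the given length, with observations $w$ and $w'$. Let $t$ be the first index where they differ. By symmetry, we may assume that $S_t\not\subseteq S_t'$. Then $S_t$ is nonempty and is contained in none of $S_1',\ldots,S_t'$. Let $z$ be a test for $S_t$ of length $k-tC\ge C$. By~\eqref{eq:test}, $wz$ is weakly $k$-revealing and $w'z$ is not. Hence, $w$ and $w'$ lead to different states of every monitor.

To prove (2), note that one of any two different antichains has a member $B$ contained in no member of the other. By~\eqref{eq:test}, a test for $B$ separates their observations.
\end{proof}

\subsection{Weak versus Strong {\it k}-Step Opacity}
We can now compare the two notions for a fixed system and growing $k$. The upper bound for the strong notion is essentially the secret observer of \cite{Wintenberg2022}.

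\begin{thm}\label{thm:exponent}
Let $G$ be a fixed DES in which every estimate has at most $m$ states, of which at most $\sigma$ are secret. As $k$ grows through the integers,
\[
  \mu_k(G)=O(k^{D(m,\sigma)})\,,
\]
and $\mu_k^s(G)=O(k^m)$ if $G$ is deterministic. For all $m\ge2$ and $1\le\sigma\le m$,
\[
  \mu_k(G_{m,\sigma})=\Theta(k^{D(m,\sigma)})
  \quad\text{and}\quad
  \mu^s_k(G_{m,\sigma})=\Theta(k^m)\,.
\]
\end{thm}
\begin{proof}
Let $D=D(m,\sigma)$. The number of choices of an estimate and a family of its subsets does not depend on $k$. By Theorem~\ref{thm:count}, each choice gives at most $(k+1)^D$ records, and Lemma~\ref{lem:monitor} yields the first bound.

For the lower bound, list all nonempty sets with at most $\sigma$ elements by nondecreasing size, using the partition into singletons. Then, for $j=2,\ldots,m$, use the partition into $[j]$ and singletons, and list the sets $[j]\cup Y$, where $Y\subseteq[m]-[j]$ has $\sigma-1$ elements. The second part of the list has
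\[
  \sum_{j=2}^m\binom{m-j}{\sigma-1}=\binom{m-1}{\sigma}
\]
members. All listed sets are different and their sizes do not decrease, so the list is a reduced schedule of $D$ nonempty sets. Inserting empty sets gives $\binom{\lfloor k/C\rfloor-1}{D}=\Omega(k^D)$ reduced schedules of the length required by Lemma~\ref{lem:lower}.

For the strong notion, give each string of $L(G)$ the number of observable events after its last visit to a secret state, truncated at $k+1$. The value is $k+1$ if there is no visit. For every $q\in X_w$, store the largest value of a string with observation $w$ that leads to $q$. Extending a string by an observable event and subsequent unobservable events resets its value to $0$ if a secret state is entered, and otherwise increments it up to $k+1$. Both operations are monotone, so the stored values can be updated. The observation is strongly $k$-revealing exactly if all stored values are at most $k$. This gives at most $(k+2)^m$ states for each estimate.

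Finally, insert empty sets into the schedule $(\{1\},\ldots,\{m\})$. The proof of Lemma~\ref{lem:lower} separates the resulting $\Omega(k^m)$ observations by tests for singletons. After such a test, all strings with the given observation visit secret states at the same instants. The observation is then strongly $k$-revealing if and only if it is weakly $k$-revealing, and hence $\mu_k^s(G_{m,\sigma})=\Omega(k^m)$.
\end{proof}

For $\sigma=m$, the two exponents are $2^m-1$ and $m$. Some bound on the number of secret states is therefore necessary for a polynomial number of counters.

\section{Memory Analysis of Algorithm~\ref{alg}}
We now fix $\sigma$ and let the number $n$ of states grow. The constants in the asymptotic notation may depend on $\sigma$, but not on $n$ or $k$. For the upper bounds, we need to count the possible families of shadows. This is where sparsity is used.

\begin{lem}\label{lem:types}
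The sparse flags on a set of $m\le n$ elements give $2^{O(n\log n)}$ different families $\F(\mathbf U)$.
\end{lem}
\begin{proof}
A $U_i$-flat with basis $B$ consists of $B$ and of all $q\notin B$ for which $B\cup\{q\}$ is $U_i$-dependent. Hence, $\F(\mathbf U)$ is determined once we know, for every $i$ and every nonempty $T$ with $|T|\le\sigma+1$, whether $T$ is $U_i$-dependent. There are at most $m^{\sigma+2}$ such pairs $(i,T)$.

The supports of the sparse vectors $y_1,\ldots,y_{m-1}$ can be chosen in at most $m^{(\sigma+1)m}$ ways. Fix them, and regard the at most $(\sigma+1)m$ coordinates on the supports as variables. The set $T$ is $U_i$-dependent if and only if the Gram determinant of $y_1,\ldots,y_i$ and of the vectors $e_q$, $q\in T$, vanishes. This determinant is a polynomial of degree at most $2m$. By Theorem~\ref{thm:rbg}, there are at most $(2m^{\sigma+3}+1)^{(\sigma+1)m}$ zero patterns.
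\end{proof}

For the lower bounds, we use schedules in which the classes are merged in a balanced way.

\begin{construction}\label{cons:forest}
Fix integers $g\ge\sigma$ and $h\ge0$. In $[m]$, choose $g$ {\em groups}, each consisting of $\lfloor m/(g2^h)\rfloor$ {\em bundles\/} of $2^h$ elements, with all bundles disjoint. Let $\Pi^0$ be the partition into singletons. We obtain $\Pi^1,\ldots,\Pi^{gh}$ by treating the groups one after another, for $h$ steps each. A step merges the classes in pairs inside every bundle of the current group.

A {\em selection\/} is a set of $\sigma$ bundles from different groups. A {\em node\/} of the selection is a union of $\sigma$ classes of some $\Pi^t$, one from each selected bundle. The least such $t$ is the {\em stage\/} of the node. \hfill$\diamond$
\end{construction}

Nodes of different selections meet different sets of $\sigma$ bundles, and hence are incomparable. A selection has $2^{h\sigma}$ nodes of stage $0$. Each of the $h\sigma$ steps that affect the selection joins its current nodes in pairs, and a node is contained in exactly one node of each later partition. Thus, the nodes of a selection, ordered by inclusion, form a complete binary tree of height $h\sigma$. In particular, every list of different nodes with nondecreasing stages is a reduced schedule.

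For fixed $g$ and $h$, the number $\nu$ of selections satisfies
\begin{equation}\label{eq:nu}
  \nu\,2^{h\sigma}=(\eta_g+o(1))\binom m\sigma\,,
  \qquad \eta_g=\frac{\sigma!}{g^\sigma}\binom g\sigma\,,
\end{equation}
as $m\to\infty$. Note that $\eta_g\to1$ as $g\to\infty$.

\subsection{Finite {\it k}}
\begin{thm}\label{thm:finite}
Fix $\sigma\ge1$. For all sufficiently large $n$ and all integers $k\ge2$,
\[
  M(n,\sigma,k)=\Theta\bigl(\min\{n+k,\,n^\sigma\}\log k\bigr)\,.
\]
If, moreover, $\sigma\ge2$, $n\to\infty$, and $k/n\to\infty$, then
\[
  M(n,\sigma,k)=(1+o(1))\min\bigl\{k,\,2\tbinom n\sigma\bigr\}\log(k+n^\sigma)\,.
\]
\end{thm}
\begin{proof}
We prove two upper and two lower bounds, and then combine them.

Let $D=D(n,\sigma)=(2+o(1))\binom n\sigma$. By Lemmas~\ref{lem:flag}, \ref{lem:large}, and~\ref{lem:types}, it takes $O(n\log n)$ bits to specify the estimate and a family of at most $D$ sets that contains all nonempty shadows. The record is then determined by naming, for every age up to $k$, a member of the family or the empty set. It is also determined by naming, for every member, an age or none. Hence,
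\begin{multline}\label{eq:u1}
  M(n,\sigma,k)\le O(n\log n)\\
  +\min\{(k+1)\log(D+1),\,D\log(k+2)\}\,.
\end{multline}

For small $k$, we use another encoding. Keep the notation of the proof of Lemma~\ref{lem:flag}. For $A\subseteq X^j$ and $j'\ge j$, the {\em ancestors\/} of $A$ of age $j'$ are the states $p\in X^{j'}$ for which $\gamma(p,a_{j'}\cdots a_{j+1})$ meets $A$. A {\em gate\/} is a pair $(j,A)$ with $j\le\min\{k,|w|\}$ and $\emptyset\ne A\subseteq X^j\cap Q_S$. Let every $q\in X_w$ point to the gate $(j,A)$ with the least $j$ such that $A$ is the set of ancestors of $\{q\}$ of age $j$, if there is one. Similarly, let every gate $(j,A)$ point to the gate $(j',A')$ with the least $j'>j$ such that $A'$ is the set of ancestors of $A$ of age $j'$. Ancestors can be computed step by step. Therefore, for $j\le k$, we have $q\in F_j(w)$ exactly if the pointers lead from $q$ to a gate of age $j$. There are at most $\Gamma=2^\sigma(k+1)$ possible gates, and hence at most $2^n(\Gamma+1)^{n+\Gamma}$ records. Thus,
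\begin{equation}\label{eq:u2}
  M(n,\sigma,k)=O((n+k)\log k)\,.
\end{equation}

For the lower bounds, we apply Lemma~\ref{lem:lower} to $\hat G_{m,\sigma}$ with $m=n-\sigma$. Every sequence of $k-1$ pairwise disjoint subsets of $[m]$ is a reduced schedule. There are $k^m$ of them, and so
\begin{equation}\label{eq:l1}
  M(n,\sigma,k)\ge(n-\sigma)\log k\,.
\end{equation}

Next, consider the $N=\nu(2^{h\sigma+1}-1)$ nodes of Construction~\ref{cons:forest}. Let $r=\min\{k-1,N\}$ and $R=\max\{k-1,N\}$. There are $r!\binom Nr$ lists of $r$ different nodes. Each is determined by its sequence of stages and by the result of sorting it stably by stage. Hence, at least $r!\binom Nr/(gh+1)^r$ lists have nondecreasing stages. Each of these can be padded with empty sets to length $k-1$ in $\binom{k-1}{r}$ ways. Since
\[
  r!\binom Nr\binom{k-1}{r}=r!\binom Rr\ge(R/3)^r\,,
\]
we obtain
\begin{equation}\label{eq:l2}
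  M(n,\sigma,k)\ge r\log\frac{R}{3(gh+1)}\,.
\end{equation}

For $k\le n$, the first claim follows from~\eqref{eq:u2} and~\eqref{eq:l1}. For $k>n$, it follows from~\eqref{eq:u1}, \eqref{eq:u2}, and~\eqref{eq:l2} with $g=\sigma$ and $h=0$.

Under the assumptions of the second claim, $\min\{k,D\}/n\to\infty$. The term $O(n\log n)$ in~\eqref{eq:u1} is then negligible, which gives the upper bound. By~\eqref{eq:nu}, for every $\eps>0$ we can fix $g$ and $h$ so that $N\ge(2-\eps)\binom n\sigma$ for all large $n$. Since $\log R=\log(k+n^\sigma)-O(1)$, the lower bound follows from~\eqref{eq:l2}.
\end{proof}

The alphabet of $\hat G_{m,\sigma}$ grows with $m$. Some growth is necessary for Theorem~\ref{thm:finite}, because over a fixed alphabet the estimator of \cite{Saboori2011} uses $O(n+k)$ bits.

\subsection{Infinite {\it k}}
For $k=\infty$, the shadows in a record form an antichain. To count these antichains, we show that the members of $\F(\mathbf U)$ with at least $\sigma$ elements can always be arranged into binary trees.

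\begin{lem}\label{lem:antichains}
For every flag $\mathbf U$ on an $m$-element set, the logarithm of the number of antichains in $\F(\mathbf U)$ is at most
\[
  \lambda\binom m\sigma+\sum_{i=1}^{\sigma-1}\binom mi\,.
\]
\end{lem}
\begin{proof}
We assign two children to every large set $F$. Let $i$ be its level. Since $T_F$ is $U_i$-dependent, $U_i$ contains a nonzero vector with support in $T_F$. Its coordinate sum is zero, so its support contains two different elements $p$ and $p'$. Both $T_F-\{p\}$ and $T_F-\{p'\}$ are then $U_i$-bases of $F$. The children of $F$ are
\[
  \cl_{i-1}(T_F-\{p\})\quad\text{and}\quad\cl_{i-1}(T_F-\{p'\})\,.
\]
They are $U_{i-1}$-flats of rank $\sigma$, and hence members of $\F(\mathbf U)$ with at least $\sigma$ elements. Since $T_F$ is a $U_{i-1}$-basis of the $U_{i-1}$-flat $F$, they are different proper subsets of $F$.

A child $H$ of $F$ is a $U_{i-1}$-flat with $\cl_i(H)=F\ne H$. Thus, $i-1$ is the largest index for which $H$ is a flat, and $H$ determines both $i$ and $F$. Every set therefore has at most one parent.

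We have arranged the members of $\F(\mathbf U)$ with at least $\sigma$ elements into a forest. Every inner vertex has two children, and the leaves are the $\binom m\sigma$ sets of size $\sigma$. An antichain contains no vertex together with one of its descendants. By Lemma~\ref{lem:tree} in the appendix, applied to each tree, there are at most $2^{\lambda\binom m\sigma}$ such sets of vertices. Each nonempty set of size less than $\sigma$ contributes a further factor of at most two.
\end{proof}

\begin{thm}\label{thm:infinite}
As $n\to\infty$,
\[
  M(n,1,\infty)=(1+o(1))\,n\log n\,,
\]
and, for every fixed $\sigma\ge2$,
\[
  M(n,\sigma,\infty)=(\lambda+o(1))\binom n\sigma\,.
\]
The lower bounds hold for deterministic DESs with one unobservable transition and $\sigma+4$ observable events.
\end{thm}
\begin{proof}
For the lower bounds, we use $G_{m,\sigma}$ with $m=n-\sigma-1$.

Let $\sigma=1$. Two members of $\F(\mathbf U)$ with a common element $q$ have the form $\cl_i(\{q\})$ and $\cl_j(\{q\})$, and hence are comparable. By Lemma~\ref{lem:flag}, the maximal shadows are therefore pairwise disjoint, and there are at most $(n+2)^n$ records. Conversely, the classes of any partition of $[m]$ form an antichain and a schedule. The number of partitions is the Bell number, whose logarithm is $(1-o(1))m\log m$, and Lemma~\ref{lem:lower} applies.

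Let $\sigma\ge2$. A record is determined by the estimate, a family $\F(\mathbf U)$ for a sparse flag, and an antichain in this family. By Lemmas~\ref{lem:types} and~\ref{lem:antichains},
\[
  M(n,\sigma,\infty)\le\lambda\binom n\sigma+O(n^{\sigma-1}+n\log n)\,,
\]
and the error term is $o(n^\sigma)$.

Conversely, every antichain of nodes of Construction~\ref{cons:forest} can be ordered into a schedule. A complete binary tree of height $i$ has $\alpha_i$ antichains, and different selections are independent of each other. By Lemma~\ref{lem:lower} and~\eqref{eq:nu},
\[
  \log\mu_\infty(G_{m,\sigma})\ge\nu\log\alpha_{h\sigma}
  =(\eta_g+o(1))\frac{\log\alpha_{h\sigma}}{2^{h\sigma}}\binom n\sigma\,.
\]
Choosing $g$ and $h$ large brings the coefficient arbitrarily close to $\lambda$.
\end{proof}

We now compare these results with the earlier bounds. For fixed $\sigma$, Theorem~\ref{thm:finite} replaces the $O(nk)$ bits of the secret observer by a number that is eventually logarithmic in $k$. Theorem~\ref{thm:infinite} replaces the $2^{n^2}$ bits of the information state by a polynomial. The strong notion needs only $O(n\log k)$ bits for finite $k\ge2$, and $O(n)$ bits for $k=\infty$, where the counters in the proof of Theorem~\ref{thm:exponent} reduce to one bit each.

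For the weak notion, a finite horizon can also cost more than an infinite one. If $\sigma\ge2$, then $k=n^\sigma$ requires $\Theta(n^\sigma\log n)$ bits, whereas $k=\infty$ requires $\Theta(n^\sigma)$ bits.

Our bounds count the states of the monitor, and so they assume an optimal encoding of the records. Storing the sets of Algorithm~\ref{alg} as plain bit vectors takes $O(n^\sigma(n+\log k))$ bits for finite $k\ge2$, and $O(n^{\sigma+1})$ bits for $k=\infty$.

\section{Conclusions}
Weak and strong $k$-step opacity can be verified within the same bound, but they need different amounts of memory at run time. For systems without neutral states and with estimates of size at most $m$, the question ``whether'' takes $m$ counters in the worst case. The question ``when'' takes exactly $D(m,\sigma)$ counters, where $\sigma$ bounds the number of secret states in an estimate. For a fixed number of secret states, we determined the order of the worst-case memory for every finite $k\ge2$, and its leading term for $k=\infty$.

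We did not determine the leading constant for finite $k$ if $\sigma=1$ or $k=O(n)$. The joint dependence on $n$ and finite $k$ over a fixed alphabet, and the case of systems with neutral states, are also left for future work.

\appendix
\section{Antichains in Binary Trees}
The next bound is closely related to the bound of \cite{Disanto2017} on the number of ancestral configurations of a tree, in which the same recurrence appears. We include a short proof of the form that we need. An antichain of a rooted tree is a set of vertices none of which is a descendant of another.

\begin{lem}\label{lem:tree}
A rooted tree with $t$ leaves in which every inner vertex has two children has at most $2^{\lambda t}$ antichains.
\end{lem}
\begin{proof}
Let $f(z)=z^2+1$, and let $f^i$ be its $i$th iterate. For $z\ge1$, the sequence $2^{-i}\log f^i(z)$ is nondecreasing, and its increment from $i$ to $i+1$ is at most $2^{-i-1}$. Its limit $\theta(z)$ satisfies $\theta(z)\ge\log z$, $\theta(f(z))=2\theta(z)$, and $\theta(2)=\lambda$.

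The polynomial $f^i$ has nonnegative coefficients. The Cauchy--Schwarz inequality thus gives $f^i(\sqrt{xy})^2\le f^i(x)f^i(y)$ for $x,y\ge1$, and therefore
\[
  \theta(xy+1)=2\theta(\sqrt{xy})\le\theta(x)+\theta(y)\,.
\]
A single vertex has two antichains. If the two subtrees of the root have $x$ and $y$ antichains, then the tree has $xy+1$. By induction, the number $z$ of antichains satisfies $\log z\le\theta(z)\le t\,\theta(2)=\lambda t$.
\end{proof}

\end{document}
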